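# Beating Majority under Groupthink: Matching Bounds on the Organization Exponent of Tree Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Kong and Pei showed that a majority tree with lossy links and shared failures multiplies a weak bias by $N^s$, where $N$ is the number of leaves. We ask how large the organization exponent $s$ can be made. We allow every tree of fan-in at most $b$, every aggregation rule and every finite channel. Shared failures follow their mixture model, extended to unequal siblings: with probability $\rho$, one incoming message overwrites the others.

For a fixed channel and fixed $\rho<1$, the optimal per-layer gain $b^{s^\star}$ is $(1+o(1))\sqrt{b\Psi}$ as $b\to\infty$. Here $\Psi$ is the variance of a Bernoulli–Gaussian variable that can be recovered from one use of the channel. For every $b\ge2$ we also determine $1/2-s^\star$ up to absolute constant factors.

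It follows that majority is suboptimal in its own one-bit model for every $\rho\in(0,1)$ once $b$ is large. An asymmetric rule that distrusts unanimity is asymptotically optimal. With noiseless bits and $1-\rho=b^{-1/2}$, the exponent of majority tends to $0$, while the optimal exponent tends to $1/4$.

## 1 Introduction

A fixed budget can buy one strong agent or many weak ones. Liu, Kong and Pei (2026) reduce this choice to a comparison of exponents. One agent with compute $x$ has bias about $kx^\beta$. A $b$-ary majority tree multiplies a small bias by $N^s$, where

$$
b^s=\alpha_\rho=\gamma\big(\rho+(1-\rho)f_b'(0)\big),\qquad f_b'(0)=\frac{b}{2^{b-1}}\binom{b-1}{(b-1)/2}\sim\sqrt{2b/\pi}.
$$

Here $b$ is odd, $\gamma$ is the reliability of a link, and $\rho$ is the probability that siblings act as a single voter. Scaling out wins in the growth regime when $s>\beta$.

This formula describes one protocol, and its authors leave other rules and richer messages as an extension. It does not say which losses are forced by the constraints and which come from majority voting. We separate the two for trees.

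**The price of groupthink.** The $\sqrt b$ term in $\alpha_\rho$ carries a factor $1-\rho$. With noiseless bits, the unavoidable factor is only of order $\sqrt{1-\rho}$, and a simple rule attains it (Theorem 3).

**The optimal gain.** For a fixed finite channel and fixed $\rho$, we find the optimal gain as $b\to\infty$, including its leading constant (Theorem 4). The optimization over all trees and rules reduces to a problem about a single channel use.

**Every fan-in.** Let $D$ be the least mean squared error for sending a standard Gaussian through the channel once. Uniformly in $b\ge2$, $\rho<1$ and the finite channel, Theorem 6 gives

$$
\frac12-s^\star\asymp\min\Big\{1,\ \frac{\log\frac1{1-\rho}+\log\frac1{1-D}}{\log b}\Big\}.
$$

The main difficulty is the upper bound on $s^\star$. An individual node can be almost lossless, and the tree can be very unbalanced. We cut a nearly optimal tree into pieces whose contributions form a martingale, and turn that martingale into a code for a Gaussian source.

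**Organization.** Section 2 sets up the model. Section 3 treats noiseless bits, and Section 4 states the general theorems. Section 5 applies them to budgets and context windows. Section 6 discusses earlier work and limitations. Full proofs are in the appendices.

## 2 Framework and Effective Parameters

### 2.1 Hierarchies, channels and shared failures

The truth $Y$ is uniform on $\{-1,+1\}$. A *hierarchy* is a finite rooted tree in which each node has at most $b\ge2$ children. Given $Y$, the leaves hold independent votes $V_i\in\{-1,+1\}$ with $\mathbb E[V_i\mid Y]=\mu_iY$, where $\mu_i\in[0,1]$.

Each edge is an independent use of a channel $K$ with finite alphabets, whose output law is not the same for all inputs. One use stands for a whole message. Each node chooses its channel input by an arbitrary randomized rule applied to what it sees, and different nodes may use different rules. The root outputs $\widehat Y\in\{-1,+1\}$, with bias $\mu_{\rm out}=\mathbb E[\widehat YY]$.

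Fix $\rho\in[0,1)$. Each internal node has an independent mode $I\in\{0,1\}$ with $\Pr(I=0)=\rho$.

- If $I=1$, the node sees the messages delivered from its children.
- If $I=0$, the message delivered from a uniformly random child $J$ overwrites all the others.

The resulting list is the node's *view*. The node is not told $I$ or $J$.

For identically distributed siblings and one-bit messages, this is exactly the $\rho$-shared model of Liu, Kong and Pei. All our constructions use identically distributed siblings. The extension to unequal siblings is ours, and lets the upper bounds cover every shape.

### 2.2 The optimal exponent

Call $s\in(0,1/2]$ *admissible* if there is $C=C(s,b,K,\rho)$ such that every hierarchy satisfies

$$
\mu_{\rm out}\le C\Big(\sum_i\mu_i^{1/s}\Big)^s. \tag{1}
$$

For $N$ leaves of equal bias $\mu_0$, the right side is $C\mu_0N^s$. The *optimal exponent* $s^\star$ is the infimum of the admissible $s$, and the *optimal gain* is $\alpha^\star=b^{s^\star}$. Our constructions use equal biases, so the theorems also hold if (1) is required only in that case.

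### 2.3 Two one-shot quantities

Let $G$ be standard normal and independent of $I$. An encoder maps $IG$, possibly at random, to a channel input $X$. Let $Z$ be the output. Define

$$
\Psi=\Psi(K,\rho)=\sup_{\text{encoders}}\mathbb E\big[(\mathbb E[IG\mid Z])^2\big],\qquad D=1-\Psi(K,0).
$$

Both lie in $(0,1)$. Logarithms are natural unless a base is shown. The notation $\asymp$ means equality up to positive absolute constant factors.

## 3 One-Bit Warm-up: Distrusting Unanimity

We start with two tools that hold for every channel. Fix a rule for nodes with $b$ children, with values in a set $\mathcal X_0$ of channel inputs. Let $T(P)$ be the law of the symbol it sends when its children send independent symbols of law $P$.

**Lemma 1 (Growth from a fixed point).** *Suppose that $T(P)=P$, that $P$ is positive on $\mathcal X_0$, and that the derivative of $T$ at $P$, acting on zero-sum vectors, has spectral radius $\Lambda>1$. Then there are $c,\delta>0$ such that, with suitable leaf and root rules, the full $b$-ary tree of depth $L$ has*

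$$
\mu_{\rm out}\ge c\,\mu_0\Lambda^L\quad\text{whenever }\mu_0\Lambda^L\le\delta .
$$

*In particular, $\alpha^\star\ge\Lambda$.*

**Lemma 2 (One-step ceiling).** *The value $1/2$ is admissible. With $\eta_K=\min\{1,\pi(1-D)\}$,*

$$
(\alpha^\star)^2\le\max\big\{1,\ \eta_K(\rho+(1-\rho)b)\big\}.
$$

One noiseless bit per edge already comes within a constant factor of this ceiling.

**Theorem 3 (The price of groupthink).** *For the noiseless one-bit channel, all $b\ge2$ and all $\rho\in[0,1)$,*

$$
\alpha^\star\asymp\sqrt{\rho+(1-\rho)b}.
$$

**Proof sketch.** Use the symbols $0$ and $1$. Send $1$ when at least $(1-\rho)b/2$ inputs, but not all of them, equal $1$. The shared mode then always produces $0$. Ones become rare, which lowers the variance against which the parent must detect a change in their frequency. Appendix A computes the gain. ∎

**Design takeaway.** Majority has $\alpha_\rho\le1+(1-\rho)\sqrt b$. When $1-\rho=b^{-1/2}$, its exponent tends to $0$ while $s^\star\to1/4$. So for any fixed $\beta\in(0,1/4)$ and large $b$, majority fails the test $s>\beta$, and another rule on the same tree with the same messages passes it.

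## 4 General Core: Matching Bounds for Every Channel

### 4.1 The optimal gain at large fan-in

**Theorem 4 (Optimal gain).** *Fix a finite channel $K$ and $\rho\in[0,1)$. As $b\to\infty$,*

$$
\alpha^\star=(1+o(1))\sqrt{b\,\Psi(K,\rho)}.
$$

*Full $b$-ary trees with one rule at all internal nodes below the root attain this asymptotic gain, in the sense of Lemma 1.*

**Proof sketch.** For the construction, a node treats a unanimous view as the source value $0$. Otherwise it decodes its inputs, adds them, and encodes the nearly Gaussian sum.

For the upper bound, take a tree that nearly maximizes the ratio of signal to size. Cut off small subtrees one at a time and reveal their messages. Given the earlier messages, each piece is again a hierarchy, so extremality bounds its contribution. The contributions form a martingale. Adding independent noise makes its sum nearly Gaussian without changing its conditional mean given the root's message. The tree therefore yields an encoder for $IG$. See Appendices C and D. ∎

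Let $\Phi$ be the standard normal distribution function, and put $m_t=\rho+(1-\rho)(2\Phi(t)-1)$.

**Corollary 5 (How far majority can be improved).** *Fix $\rho\in[0,1)$ and a binary symmetric channel of reliability $\gamma\in(0,1]$. As $b\to\infty$ through odd values,*

$$
\frac{\alpha^\star}{\alpha_\rho}\longrightarrow\Gamma(\gamma,\rho):=\max_{t\ge0}\frac{e^{-t^2/2}}{\sqrt{1-\gamma^2m_t^2}}\ \ge\ \frac1{\sqrt{1-\gamma^2\rho^2}}.
$$

*Moreover, $\Gamma=1$ if and only if $\rho=0$.*

Let $t$ be a maximizer. The rule sends $+1$ when the fraction of $+1$ votes exceeds a threshold close to $(1+\gamma m_t)/2$, and also when *every* vote is $-1$. A vanishing amount of randomization fixes its operating point. For $\gamma=0.9$ and $\rho=0.8$, the limiting improvement exceeds $1.44$ per layer.

### 4.2 The exponent at every fan-in

**Theorem 6 (Uniform characterization).** *Let $\lambda=\log\frac1{1-\rho}+\log\frac1{1-D}$. There are absolute constants $c,C>0$ such that, for every finite channel, every $\rho\in[0,1)$ and every $b\ge2$,*

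$$
c\min\Big\{1,\frac{\lambda}{\log b}\Big\}\le1-2s^\star\le C\min\Big\{1,\frac{\lambda}{\log b}\Big\}.
$$

**Proof sketch.** When $D$ is tiny, an additive error from a central limit theorem would swamp it. We instead shrink the pieces quadratically as the tree is used up. This brings the martingale within total variation distance $1/2$ of a Gaussian, which suffices to compare distortions multiplicatively. In the construction, each node resamples a Gaussian from its posterior law. See Appendix E. ∎

## 5 Design Consequences Within the Model

**Budgets.** Suppose that leaf $i$ receives compute $x_i$ and has bias $kx_i^\beta$, with $\sum_ix_i\le B$. If $\beta>s^\star$, then (1) with $s=\min\{\beta,1/2\}$ gives $\mu_{\rm out}\le CkB^\beta$. No tree, rule or allocation then beats a single agent by more than a constant factor, even if messages are free.

Conversely, with fixed costs per leaf and per edge, a construction from Lemma 1 with exponent $s$ gives bias at least $ckB^s$ until this reaches a constant. Theorems 4 and 6 thus locate the boundary of exponent-level synergy for trees.

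**Message length.** A context window of $W$ bits requires $bm\le W$, where $m$ is the common message length.

**Corollary 7 (Dividing a context window).** *Consider noiseless $m$-bit messages, $W\ge2$ and $0\le\rho\le1/2$. Put*

$$
m_1=\min\big\{\lceil\log_4(1/\rho)\rceil,\ \lfloor W/2\rfloor\big\},
$$

*where the first entry is infinite if $\rho=0$. Then*

$$
\min_{b\ge2,\ m\ge1,\ bm\le W}\Big(\frac12-s^\star\Big)\asymp\frac{\rho+4^{-m_1}}{\log(W/m_1)},
$$

*and the choice $m=m_1$, $b=\lfloor W/m_1\rfloor$ attains this order.*

Up to constant factors in this gap, one should lengthen messages until their distortion falls to $\rho$, and spend the rest of the window on fan-in.

## 6 Discussion and Limitations

**Relationship to prior results.** Amplification by read-once formulas goes back to Moore and Shannon (1956) and Valiant (1984). For noiseless Boolean gates, the optimal exponents are known at fan-in two (Boppana, 1989; Dubiner and Zwick, 1997) and for monotone gates of fan-in three (Gupta and Mahajan, 1996). Lemma 2 is a contraction argument in the style of Evans and Schulman (1999). Contraction by the channel alone gives no loss on noiseless links.

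The closest method is that of Jain, Koehler, Liu and Mossel (2019), for reconstruction with bounded memory. From them we take the idea that a nearly lossless protocol has a score with bounded fourth moment and a nearly Gaussian law. They treat regular trees with one rule per level, and obtain polynomial bounds in the alphabet size with unmatched exponents. Our martingale decomposition and total variation estimate handle arbitrary shapes and channels, and give matching bounds for the present problem. Cutting a formula at an edge and conditioning on its value is due to Spira (1971). Kanoria and Montanari (2011) study finite messages on regular trees in the different regime of very small error probabilities.

Distrust of unanimity also has precedents. It can arise from systematic failures (Gunn et al., 2016), state-dependent correlation (Li and Hai, 2026), or incentives (Kattwinkel and Winter, 2024). The reason here is different. A unanimous $-1$ remains evidence for $-1$, and overriding it pays because it reduces noise at the next layer.

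**What the results do not cover.** They depend on the mixture model of Section 2.1, and pairwise correlation alone does not imply them. Each node sends a single message along a tree. The constructions require accurate knowledge of $K$ and $\rho$, since their operating point is unstable and need not be fixed by symmetry. We prove growth up to a constant bias that depends on the parameters, and do not optimize the final accuracy. The exact value of $s^\star$ at a fixed fan-in is not determined here.

## 7 Conclusion

In this model, one channel use determines the best gain of a tree at large fan-in. At every fan-in it determines the distance of the best exponent from $1/2$, up to constant factors. Part of the cost that majority pays for shared failures can be avoided without longer messages or a different tree.

## Proof Roadmap

- Appendix A proves Lemma 1 and, using Lemma 2, Theorem 3.
- Appendix B introduces scores and proves Lemma 2.
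- Appendix C extracts a nearly Gaussian source from an efficient tree.
- Appendix D proves Theorem 4 and Corollary 5.
- Appendix E proves Theorem 6.
- Appendix F proves Corollary 7.

## Appendix A. Growth from Fixed Points

**Proof of Lemma 1.** Write $T'$ for the derivative at $P$. Choose $v\ne0$ in the real invariant line or plane given by an eigenvector whose eigenvalue has modulus $\Lambda$. Then $\|(T')^lv\|/\Lambda^l$ stays between two positive constants. Scale $v$ so that $P\pm v$ are probability vectors. A leaf with vote $V$ sends a symbol of law $P+Vv$.

Given $Y$, the law sent at height $l$ is $P+u_l$, where $u_0=Y\mu_0v$. Since $T$ is polynomial, $u_{l+1}=T'u_l+O(\|u_l\|^2)$. Also $\|(T')^j\|=O(\Lambda^{3j/2})$. For small $\delta$, induction gives

$$
u_l=Y\mu_0(T')^lv+O\Big(\sum_{j<l}\Lambda^{3(l-j)/2}(\mu_0\Lambda^j)^2\Big)=Y\mu_0(T')^lv+O\big((\mu_0\Lambda^l)^2\big)
$$

as long as $\mu_0\Lambda^l\le\delta$. The two conditional laws of the root's symbol are therefore at total variation distance at least $c\mu_0\Lambda^L$. The likelihood ratio test has bias equal to this distance. ∎

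**Proof of Theorem 3.** The upper bound is Lemma 2. Put $r=1-\rho$ and $\sigma^2=rb$. If $\sigma$ is bounded by an absolute constant, the lower bound follows from $\alpha^\star\ge1$. So assume that $\sigma$ is large.

Let $j=\lceil rb/2\rceil$, and send $1$ exactly when the number of ones in the view lies in $[j,b-1]$. In terms of the probability $p$ of a one,

$$
T(p)=r\big(\Pr(\mathrm{Bin}(b,p)\ge j)-p^b\big).
$$

The points $p_\pm=(j\pm2\sigma)/b$ lie in $[0.4r,0.6r]$. Chebyshev's inequality gives

$$
T(p_-)\le0.15r<p_-,\qquad T(p_+)\ge(0.85-0.6^b)r>p_+ .
$$

So $T$ has a fixed point $p\in(p_-,p_+)$, where

$$
T'(p)=rb\big(\Pr(\mathrm{Bin}(b-1,p)=j-1)-p^{b-1}\big).
$$

This binomial has variance of order $\sigma^2$, and its mean is within $2\sigma+1$ of $j-1$. By Stirling's formula the point probability is at least $c/\sigma$. Hence $T'(p)\ge c\sigma-O(1)$, and Lemma 1 applies. ∎

## Appendix B. Scores and the One-Step Ceiling

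Fix $s\in(0,1/2]$ and put $\theta=1-2s$. A *scored hierarchy* has the same internal nodes as before, and its root also transmits through $K$. The leaves carry independent pairs $(\xi_i,Z_i)$ and weights $n_i\ge0$, with

$$
\mathbb E\xi_i=0,\qquad|\xi_i|\le n_i^s .
$$

The symbol $Z_i$ may have any law on the output alphabet and is delivered directly. Let $Z$ be the symbol delivered from the root. Define the total weight $n=\sum_in_i$, the sum $\Xi=\sum_i\xi_i$, and the *score* $S=\mathbb E[\Xi\mid Z]$.

The following operations preserve this class and do not add nodes:

- passing to a subtree;
- replacing a subtree by a leaf of weight zero that delivers a fixed symbol;
- *muting* a leaf, that is, setting its $\xi_i$ and $n_i$ to zero;
- multiplying all weights by $a>0$ and all $\xi_i$ by $a^s$.

**Lemma B.1.** *If $\|S\|_2\le Mn^s$ for all scored hierarchies, then $s$ is admissible.*

*Proof.* With $C\ge2$, inequality (1) is trivial if some $\mu_i>1/2$ or the root is a leaf. Otherwise, for $\tau\in[-1,1]$, let the votes be independent with means $\tau\mu_i$. Set

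$$
\xi_i=\frac{\mu_iV_i}{1+\tau\mu_iV_i},\qquad n_i=(2\mu_i)^{1/s}.
$$

Let $S_c$ be the scores of the root's children. Their subtrees are independent, so

$$
\frac{d}{d\tau}\mathbb E_\tau\widehat Y=\mathbb E_\tau[\widehat Y\,\Xi]=\sum_c\mathbb E_\tau[\widehat YS_c]\le bMn^s .
$$

Integrate, using $\mu_{\rm out}=\frac12(\mathbb E_1\widehat Y-\mathbb E_{-1}\widehat Y)$. ∎

**Lemma B.2.** *If the root has $d$ children with scores $S_c$, then*

$$
\|S\|_2^2\le\eta_K\Big(1-\rho+\frac\rho d\Big)\sum_c\|S_c\|_2^2 .
$$

*Proof.* The conditional mean of $\Xi$ given $I$, $J$ and the view is

$$
H=I\sum_cS_c+(1-I)S_J. \tag{2}
$$

Thus $S=\mathbb E[H\mid Z]$ and $\|H\|_2^2=(1-\rho+\rho/d)\sum_c\|S_c\|_2^2$. It remains to prove $\|S\|_2^2\le\pi(1-D)\|H\|_2^2$.

Write $S=g(Z)$, and let $g_j(x)=\sum_zK(z\mid x)g(z)^j$ for $j=1,2$. Consider the encoder that sends $x$ when $G>0$ and $x'$ otherwise. Under it, $\mathbb E[Gg(Z)]=(g_1(x)-g_1(x'))/\sqrt{2\pi}$. Cauchy–Schwarz and the definition of $D$ give

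$$
(g_1(x)-g_1(x'))^2\le\pi(1-D)\big(g_2(x)+g_2(x')\big).
$$

Averaging over two independent copies of the root's input $X$ yields $\operatorname{Var}g_1(X)\le\pi(1-D)\|S\|_2^2$. Finally,

$$
\|S\|_2^2=\mathbb E[Hg_1(X)]\le\|H\|_2\sqrt{\operatorname{Var}g_1(X)}.\qquad∎
$$

**Proof of Lemma 2.** The children's weights satisfy $\sum_cn_c^{2s}\le d^\theta n^{2s}$. So induction gives $\|S\|_2\le n^s$, provided that

$$
\eta_K(1-\rho+\rho/d)\,d^\theta\le1\qquad(1\le d\le b).
$$

The left side is convex in $\log d$ and is at most one at $d=1$. It suffices to check $d=b$, where the condition reads $b^{2s}\ge\eta_K(\rho+(1-\rho)b)$. Apply Lemma B.1. ∎

## Appendix C. Extracting a Gaussian Source

Constants in this appendix are absolute.

**Proposition C.1.** *Let $0<\theta\le1/9$, and suppose that $s=(1-\theta)/2<s^\star$. Let $\delta,\eta\in(0,1/4]$. There are random variables $A,I,X,Z$, a number $V\ge1$ and an integer $d\ge2$ with the following properties. The mode $I$ is independent of $A$, and $Z$ is the output of a fresh use of $K$ on input $X$. Moreover:*

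1. $\mathbb EA=0$ *and* $\mathbb EA^2=V\le(b/\delta)^\theta/(1-2\theta)+\eta^{2s}$;
2. $d_{\rm TV}(A,\sqrt V G)\le Cb^{3\theta/2}\delta^{1/3}$;
3. $\|\mathbb E[A\mid Z]\|_2\ge1-2\eta^s$;
4. $\|\mathbb E[(1-I)A\mid Z]\|_2\le\sqrt\rho\,d^{-s}$, *and* $(1-\eta)^2\le(1-\rho/2)d^\theta$.

The proof occupies the rest of this appendix.

### C.1 An extremal hierarchy

Let $M_k$ be the supremum of $\|S\|_2/n^s$ over scored hierarchies with $n>0$ and at most $k$ nodes. Then $M_k\le k$. Since $s$ is not admissible, Lemma B.1 gives $M_k\to\infty$.

Take such a hierarchy with weight one and $\|S\|_2\ge(1-\eta/2)M_k$. Mute all leaves of weight greater than $\delta\eta^2/2$. There are at most $2/(\delta\eta^2)$ of them, each with $|\xi_i|\le1$. So for large $k$ we still have $\|S\|_2\ge(1-\eta)M_k>1$.

By the definition of $M_k$, the remaining weight is at least $(1-\eta)^{1/s}\ge1/2$. Rescale it to one. While the root has only one child, pass to that child, which cannot decrease $\|S\|_2$. This process does not end at a leaf, because $\|S\|_2>1$.

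Fix this $k$ and divide all $\xi_i$ by $M_k$. Let $\mathcal C$ be the class of scored hierarchies with at most $k$ nodes and $|\xi_i|\le n_i^s/M_k$. Then

$$
\|S\|_2\le n^s\quad\text{throughout }\mathcal C. \tag{3}
$$

We have found $\mathcal H\in\mathcal C$ with weight one, leaf weights at most $\delta\eta^2$, a root with $d\ge2$ children, and $\|S\|_2\ge1-\eta$.

### C.2 Cutting a tree into a martingale

Suppose that a tree has weight greater than $t$ and leaf weights at most $t$. Walk down from the root, always to a heaviest child, until the subtree weight is at most $t$. This finds a proper subtree with weight in $(t/b,t]$. To *cut* it means to replace it by a leaf of weight zero.

Make any sequence of cuts, and regard the remaining tree as the last piece. For pieces $j=1,\dots,m$, let $w_j$ be the weight and $\Xi_j$ the sum of the $\xi_i$ in the piece. Let $Z^{(j)}$ be the symbol delivered from its top node, before any overwriting at the parent. Set

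$$
\mathcal F_j=\sigma(Z^{(1)},\dots,Z^{(j)}),\qquad S_j=\mathbb E[\Xi_j\mid\mathcal F_j].
$$

Let $\Omega_j$ collect the randomness of piece $j$: its leaf variables, rules, modes, overwriting choices and outgoing channel uses. The $\Omega_j$ are independent, and $Z^{(j)}$ is a function of $\Omega_j$ and the earlier symbols. This has two consequences.

- Given $\mathcal F_{j-1}$, the variable $S_j$ is the score of piece $j$ with the earlier symbols fixed. If the original tree is in $\mathcal C$, so is this piece. Hence $S_j$ has conditional mean zero and conditional variance at most $w_j^{2s}$.
- Conditioning further on $\Omega_{j+1},\dots,\Omega_m$ does not change $\mathbb E[\Xi_j\mid\mathcal F_j]$. In particular, $S=\mathbb E[\sum_jS_j\mid Z]$.

### C.3 A fourth-moment bound

Let $\kappa$ be the supremum of $\|S\|_4/n^s$ over $\mathcal C$, which is finite. We claim that

$$
\kappa\le Cb^{\theta/2}. \tag{4}
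$$

We use Rosenthal's inequality for martingale differences (Burkholder, 1973):

$$
\mathbb E\Big(\sum_jS_j\Big)^4\le C\,\mathbb E\Big(\sum_j\mathbb E[S_j^2\mid\mathcal F_{j-1}]\Big)^2+C\sum_j\mathbb ES_j^4 .
$$

Take a member of $\mathcal C$ of weight one, and a constant $R>1$. Muting the leaves heavier than $1/R$ changes $S$ by at most $R$. Cut with $t=1/R$ until the remaining weight is at most $1/R$. There are at most $2Rb$ pieces, so

$$
\sum_jw_j^{2s}\le(2Rb)^\theta,\qquad\sum_jw_j^{4s}\le R^{1-4s}\le R^{-1/2}.
$$

Each piece has conditional fourth moment at most $\kappa^4w_j^{4s}$. Jensen's and Rosenthal's inequalities give

$$
\kappa\le R+C(2Rb)^{\theta/2}+CR^{-1/8}\kappa .
$$

Choosing $R$ so that $CR^{-1/8}\le1/2$ proves (4).

### C.4 The source and its distance from a Gaussian

Return to $\mathcal H$. Let $r_j$ be the weight left after $j$ cuts, so that $r_0=1$. While $r_{j-1}>\eta$, cut a piece with

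$$
\delta r_{j-1}^2/b<w_j\le\delta r_{j-1}^2 .
$$

The bound on leaf weights makes this possible. We have $r_j\ge r_{j-1}/2$ for $j<m$, and the last piece has $0<w_m\le\eta$.

Put $v_j=w_j^{2s}\ge w_j$. With new independent standard normals $G_j$, define

$$
\Delta_j=S_j+\sqrt{v_j-\mathbb E[S_j^2\mid\mathcal F_{j-1}]}\;G_j\quad(j<m),\qquad\Delta_m=\sqrt{v_m}\,G_m .
$$

Let $A=\sum_j\Delta_j$. Given $\mathcal F_{j-1}$ and the earlier $G_i$, the increment $\Delta_j$ has mean zero and variance exactly $v_j$. By (4), its conditional third absolute moment is at most $Cb^{3\theta/2}w_j^{3s}$.

Thus $\mathbb EA^2=V:=\sum_jv_j\ge1$. Item 1 follows from

$$
\sum_{j<m}w_j^{1-\theta}\le(b/\delta)^\theta\sum_{j<m}w_jr_{j-1}^{-2\theta}\le(b/\delta)^\theta\int_0^1r^{-2\theta}\,dr .
$$

For item 2 we use Lindeberg's replacement method. Let $\varphi$ be measurable with $|\varphi|\le1$. For $1\le j<m$, put

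$$
t_j=\sum_{i>j}v_i\ge r_{j-1}/2,\qquad\varphi_j(x)=\mathbb E\varphi(x+\sqrt{t_j}\,G).
$$

Differentiating the Gaussian density gives $\|\varphi_j'''\|_\infty\le Ct_j^{-3/2}$. With $A_j=\sum_{i\le j}\Delta_i$ and an independent $G$,

$$
\mathbb E\varphi(A)-\mathbb E\varphi(\sqrt VG)=\sum_{j<m}\mathbb E\big[\varphi_j(A_{j-1}+\Delta_j)-\varphi_j(A_{j-1}+\sqrt{v_j}\,G)\big].
$$

The first two conditional moments agree in each term. Since $3s-1\ge1/3$, Taylor's theorem bounds the absolute value of the sum by

$$
Cb^{3\theta/2}\sum_{j<m}w_j^{3s}r_{j-1}^{-3/2}\le Cb^{3\theta/2}\delta^{1/3}\sum_{j<m}w_jr_{j-1}^{-5/6}\le6Cb^{3\theta/2}\delta^{1/3}.
$$

This proves item 2.

### C.5 What the root transmits

Let $I$, $X$ and $Z$ be the mode, channel input and channel output of the root. The variable $A$ does not involve $\Omega_m$. It is therefore independent of $I$ and of the root's channel noise.

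Put $\Xi'=\Xi-\Xi_m$. By Section C.2, and because the $G_j$ are centered and independent of the hierarchy,

$$
\mathbb E[A\mid I,Z]=\mathbb E[\Xi'\mid I,Z].
$$

Muting all leaves outside the last piece and applying (3) gives $\|\mathbb E[\Xi_m\mid Z]\|_2\le\eta^s$. Hence $\|\mathbb E[A\mid Z]\|_2\ge1-\eta-\eta^s$, which gives item 3.

Now mute the leaves of the last piece instead, and let $S_c'$ be the resulting scores of the root's children. As in (2),

$$
\mathbb E[(1-I)\Xi'\mid Z]=\mathbb E[(1-I)S_J'\mid Z].
$$

By (3), its squared norm is at most $(\rho/d)\sum_cn_c^{2s}\le\rho d^{-2s}$. Finally, Lemma B.2 and (3) give $(1-\eta)^2\le(1-\rho/2)d^\theta$. This proves item 4. ∎

## Appendix D. The Optimal Gain at Large Fan-in

### D.1 Upper bound in Theorem 4

Fix $0<\ell<\log(1/\Psi)$, and put $\theta=\ell/\log b$. Suppose that $s^\star>(1-\theta)/2$ along a sequence $b\to\infty$. Apply Proposition C.1 with $\delta=\eta=1/\log b$. Then $V\le e^\ell+o(1)$.

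If $\rho>0$, the second part of item 4 forces $d\to\infty$. So for every fixed $\rho$, items 3 and 4 give

$$
\|\mathbb E[IA\mid Z]\|_2\ge1-o(1).
$$

The variables $A/\sqrt V$ have second moment one and converge in law to a standard normal. They can therefore be coupled with a standard normal $G$ so that $\|A/\sqrt V-G\|_2\to0$. Generate $G$ from $A$ using fresh randomness, so that it is independent of $I$.

The conditional law of $X$ given $IG$ is now an encoder, and

$$
\|\mathbb E[IG\mid Z]\|_2\ge e^{-\ell/2}-o(1).
$$

This contradicts $\Psi<e^{-\ell}$. Hence $(\alpha^\star)^2\le be^{-\ell}$ for all large $b$. Let $\ell\uparrow\log(1/\Psi)$.

### D.2 Construction for Theorem 4

Maximizing recovered variance is the same as minimizing mean squared error. For a fixed decoder $g$ and source value $y$, a best input $x$ minimizes $\sum_zK(z\mid x)(g(z)^2-2yg(z))$. These are finitely many affine functions of $y$. So in the definition of $\Psi$ it suffices to use right-continuous step functions with finitely many steps.

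Fix such an encoder $f$. Let $P$ be the law of $X=f(IG)$, which is positive on the range of $f$. Put $g(z)=\mathbb E[IG\mid Z=z]$ and $\psi=\mathbb Eg(Z)^2$. We may assume $\psi>0$.

A node with view $(z_1,\dots,z_b)$ sends

$$
f(0)\ \text{ if }z_1=\dots=z_b,\qquad f\Big(\frac{\sum_ig(z_i)}{\sqrt{b\psi}}\Big)\ \text{ otherwise.}
$$

Suppose that the children send independent symbols $X_i$ of law $P$. Since $Z$ is not constant, unanimity in mode $I=1$ has vanishing probability. By the central limit theorem, the law $P_b$ of the node's symbol tends to $P$.

We can thus write $P=(1-\varepsilon_b)P_b+\varepsilon_bQ_b$, where $Q_b$ is a probability law and $\varepsilon_b\to0$. Modify the rule to send an independent sample of $Q_b$ with probability $\varepsilon_b$. Then $T(P)=P$ exactly.

Perturb $P$ to $(1+\tau h)P$, where $\mathbb Eh(X)=0$. For any function $\varphi$ of the node's symbol $X_{\rm new}$,

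$$
\frac{d}{d\tau}\Big|_{\tau=0}\mathbb E\varphi(X_{\rm new})=\mathbb E\Big[\Big(I\sum_ih(X_i)+(1-I)h(X_J)\Big)\varphi(X_{\rm new})\Big].
$$

Divide by $\sqrt b$ and apply the bivariate central limit theorem to the pairs $(h(X_i),g(Z_i))$. Bounded second moments justify passing to the limit, which is

$$
\frac{\mathbb E[h(X)g(Z)]}{\sqrt\psi}\;\mathbb E[IG\,\varphi(X)].
$$

So $T'/\sqrt b$ converges, on a fixed finite-dimensional space, to an operator of rank one. Its nonzero eigenvalue is $\mathbb E[IG\,g(Z)]/\sqrt\psi=\sqrt\psi$. Lemma 1 gives $\alpha^\star\ge(1-o(1))\sqrt{b\psi}$. Letting $\psi\uparrow\Psi$ completes the proof. ∎

### D.3 Proof of Corollary 5

For $X,Z\in\{-1,+1\}$, the recovered variance is

$$
\frac{\operatorname{Cov}(IG,Z)^2}{\operatorname{Var}Z}=\frac{\gamma^2(1-\rho)^2\,\mathbb E[GX\mid I=1]^2}{1-\gamma^2(\mathbb EX)^2}.
$$

Encoders that are constant on $\{I=1\}$ recover nothing. For any other encoder, define $t\ge0$ by $|\mathbb E[X\mid I=1]|=2\Phi(t)-1$. Then $|\mathbb EX|\le m_t$. Thresholds maximize correlation with $G$ at a given mean, so

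$$
|\mathbb E[GX\mid I=1]|\le\sqrt{2/\pi}\,e^{-t^2/2}.
$$

Both bounds are equalities if $X=+1$ exactly when $IG\ge-t$. Hence $\Psi=\frac2\pi\gamma^2(1-\rho)^2\Gamma^2$. The maximum defining $\Gamma$ exists because the ratio tends to zero as $t\to\infty$.

Theorem 4 and $\alpha_\rho\sim\gamma(1-\rho)\sqrt{2b/\pi}$ give the limit. Taking $t=0$ gives the lower bound on $\Gamma$. If $\rho=0$, enclosing a square in a disc gives

$$
m_t^2\le\Pr(G_1^2+G_2^2\le2t^2)=1-e^{-t^2},
$$

so $\Gamma=1$. ∎

## Appendix E. The Exponent at Every Fan-in

Constants in this appendix are absolute.

### E.1 Comparing distortions

The next lemma uses companding and subtractive dither, two standard tools of quantization (Gray and Neuhoff, 1998).

**Lemma E.1.** *Suppose that $d_{\rm TV}(A,G)\le1/2$ and that $A$ can be sent through one use of $K$ with mean squared error $\Delta$. Then $D\le C\Delta$.*

*Proof.* The common part of the two laws has mass at least $1/2$. After normalization it has density at most one, and the same code sends it with error at most $2\Delta$. Its distribution function is 1-Lipschitz. Applying that function to the source and to the estimate gives a code for the uniform law on $[0,1]$ with error at most $2\Delta$.

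Let $Q(u)=\log\frac u{1-u}$ on $(0,1)$, extended with period one. Put $U=(1+e^{-G})^{-1}$, so that $Q(U)=G$. With $h(u)=\min\{u,1-u\}$, the density of $U$ is at most $Ch(u)^2$. We claim that for $|w|\le1/2$,

$$
\mathbb E\big(Q(U+w)-Q(U)\big)^2\le Cw^2. \tag{5}
$$

Where $h(u)\ge2|w|$, the difference is at most $C|w|/h(u)$ in absolute value, so this region contributes $O(w^2)$. Elsewhere the density is $O(w^2)$, and $\int_0^1Q^2<\infty$. This proves (5).

Let $\Theta$ be an independent uniform shift. Send $U'=U+\Theta\bmod1$ using the uniform code, and let $\widehat U$ be the estimate. Since $U'$ is uniform and independent of $U$, the error $\widehat U-U'$ is independent of $U$. Its reduction modulo one to $[-1/2,1/2]$ has second moment at most $2\Delta$.

By (5), $Q(\widehat U-\Theta)$ estimates $G$ with error at most $2C\Delta$. Some fixed value of $\Theta$ does at least as well. ∎

### E.2 The lower bound on $1-2s^\star$

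We first show that

$$
1-2s^\star\ge cD/\log b. \tag{6}
$$

This is immediate if $1-2s^\star\ge\log2/(9\log b)$. Otherwise take $\theta$ strictly between these two numbers, so that $\theta\le1/9$ and $b^\theta\le2$.

Apply Proposition C.1 with an absolute constant $\delta$ small enough that the distance in item 2 is at most $1/2$. As $\eta\to0$, the source $A/\sqrt V$ is sent with error

$$
1-\frac{\|\mathbb E[A\mid Z]\|_2^2}{V}\le1-(1-2\theta)(\delta/b)^\theta+o(1)\le C\theta\log b+o(1).
$$

Lemma E.1 gives $D\le C\theta\log b$. Letting $\theta\downarrow1-2s^\star$ proves (6).

Next, Lemma 2 says that

$$
1-2s^\star\ge\min\Big\{1,\ \frac{-\log\eta_K-\log(1-\rho+\rho/b)}{\log b}\Big\}. \tag{7}
$$

If $1-D\ge\pi^{-2}$, then $\log\frac1{1-D}\le CD$, and we use (6). Otherwise $\eta_K\le\sqrt{1-D}$, and we use (7). This gives the required bound for the term $\log\frac1{1-D}$ of $\lambda$.

For the other term, use (7) together with

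$$
-\log(1-\rho+\rho/b)\ge\tfrac14\min\Big\{\log b,\ \log\frac1{1-\rho}\Big\}.
$$

For $\rho\le1/2$ this holds because the left side is at least $\rho/2$. For $\rho>1/2$, put $y=\max\{1-\rho,1/b\}\le1/2$ and note that $1-\rho+\rho/b\le y(2-y)\le y^{1/4}$. One of the two terms of $\lambda$ is at least $\lambda/2$, so the lower bound in Theorem 6 follows.

### E.3 The construction

It suffices to prove $1-2s^\star\le C\lambda/\log b$ with $D$ replaced by the distortion of an arbitrary step-function encoder $f$ for $G$, and then take the infimum. In this subsection $D<1$ denotes that distortion.

**The rule.** Each node holds a real state and sends its image under $f$. In a reference experiment, the children's states $G_1,\dots,G_b$ are independent standard normals. Put

$$
A=I\,b^{-1/2}\sum_iG_i+(1-I)G_J ,
$$

which is again standard normal. On seeing the view $w$, the node draws its state from the reference law of $A$ given $w$. Thus the law of $f(G)$ is a fixed point of $T$.

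**Its linearization.** Work in the space of centered square-integrable functions of $G$, and write $x$ for the identity function. A relative perturbation $u$ of the state density is mapped to $Mu$, where

$$
\langle\varphi,Mu\rangle=\mathbb E\big[\varphi(A)\,\mathbb E[H\mid w]\big],\qquad H=I\sum_ih(Z_i)+(1-I)h(Z_J),
$$

and $h(z)=\mathbb E[u(G)\mid Z=z]$. The operator $M$ and the derivative $T'$ compose the same two maps, from states to symbols and from symbols to new states, in opposite orders. They have the same spectral radius $\Lambda$.

Define $M_0$ by $\langle\varphi,M_0u\rangle=\mathbb E[\varphi(A)H]$. Then $M_0=\mathcal L\mathcal P$, where

$$
\mathcal Pu=\mathbb E[h(Z)\mid G],\qquad\mathcal L=(1-\rho)\,b\,\mathcal U+\rho\,\mathrm{Id},
$$

and $\mathcal U$ multiplies the Hermite polynomial of degree $j$ by $b^{-j/2}$. Hence $\mathcal Lx=\Lambda_0x$ with $\Lambda_0=(1-\rho)\sqrt b+\rho$, and $\mathcal L$ has norm at most one on $x^\perp$. The operator $\mathcal P$ is self-adjoint with $0\le\mathcal P\le\mathrm{Id}$ and $\langle x,\mathcal Px\rangle=1-D$. Therefore $\|x-\mathcal Px\|^2\le D$.

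**The effect of not knowing the mode.** Let $q(z)=\Pr(Z=z)$ and $q_*=\max_zq(z)$. The difference $H-\mathbb E[H\mid w]$ vanishes unless $w=(z,\dots,z)$ for some $z$. On that view it equals $(b-1)h(z)(I-\mathbb E[I\mid w])$. Moreover,

$$
\Pr(w)\operatorname{Var}(I\mid w)\le\min\{\rho q(z),\,q(z)^b\}.
$$

It follows that

$$
\|M-M_0\|\le\zeta,\qquad\zeta^2:=(b-1)^2\min\{\rho,\,q_*^{\,b-1}\}.
$$

When $u=x$, a unanimous view has $\mathbb E[A\mid I,w]=h(z)(1+(\sqrt b-1)I)$. So the diagonal entry satisfies the stronger bound

$$
\langle x,(M_0-M)x\rangle=\frac{\sqrt b-1}{b-1}\,\|H-\mathbb E[H\mid w]\|_2^2\le\zeta^2 .
$$

**A lower bound on $\Lambda$.** Split the space as $\mathbb Rx\oplus x^\perp$. The blocks of $M$ satisfy

$$
\begin{aligned}
M_{11}&\ge a:=\Lambda_0(1-D)-\zeta^2, &\qquad \|M_{12}\|&\le t_1:=\Lambda_0\sqrt D+\zeta,\\
\|M_{21}\|&\le t_2:=\sqrt D+\zeta, & \|M_{22}\|&\le a':=1+\zeta .
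\end{aligned}
$$

Suppose that $a>a'$ and $4t_1t_2\le(a-a')^2$, and put $\nu=2t_2/(a-a')$. Then $t_2+a'\nu\le\nu(a-t_1\nu)$. So $M$ preserves the cone

$$
\{yx+u:\ y>0,\ u\perp x,\ \|u\|\le\nu y\}
$$

and multiplies $y$ by at least $a-t_1\nu$. Hence

$$
\Lambda\ge a-\frac{2t_1t_2}{a-a'}. \tag{8}
$$

**Large fan-in.** Let $b>b_1$, where $b_1$ is a large absolute constant. We may assume $\lambda\le\frac18\log b$, since otherwise $s^\star\ge0$ suffices. We need two bounds on $q_*$. Let $z_*$ be a most likely output.

First, any interval of length $q_*$ has Gaussian measure at most $q_*/2$. So the event $Z=z_*$ contributes at least $(q_*/2)^3$ to the distortion, and $q_*^3\le8D$.

Second, $1-D\le4\sqrt{1-q_*}$. This is trivial if $q_*\le1/2$. Otherwise, by Cauchy–Schwarz, the outputs other than $z_*$ recover variance at most $\sqrt{3(1-q_*)}$, and $z_*$ recovers at most $(1-q_*)/q_*$.

Since $(1-D)^2\ge b^{-1/4}$, these bounds give

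$$
\zeta^2\le8Db^2\exp\big(-(b-4)b^{-1/4}/16\big)\le D .
$$

Put $R=\Lambda_0(1-D)^2\ge\sqrt b\,e^{-2\lambda}\ge b^{1/4}$. For large $b_1$ we have $R\ge64$, $a-a'\ge\Lambda_0(1-D)/2$ and $t_1t_2\le4\Lambda_0D$. Thus (8) applies, and

$$
\Lambda\ge\Lambda_0(1-D)\Big(1-\frac{17D}R\Big)\ge R\ge\sqrt b\,e^{-2\lambda}.
$$

Lemma 1 gives $1-2s^\star\le4\lambda/\log b$.

**Bounded fan-in.** Let $b\le b_1$. We may assume that $\rho+D$ is smaller than a suitable absolute constant, since otherwise $s^\star\ge0$ again suffices. Use the construction with fan-in two. Then $\zeta^2\le\rho$, and

$$
a\ge\sqrt2-C(\rho+D),\qquad a'\le1+\sqrt\rho,\qquad t_1t_2\le C(\rho+D).
$$

By (8), $\Lambda\ge\sqrt2-C'(\rho+D)$. Binary trees are allowed for every $b$, so

$$
1-2s^\star\le1-2\log_2\Lambda\le C''(\rho+D)\le C''\log b_1\cdot\frac{\lambda}{\log b}.
$$

This completes the proof of Theorem 6. ∎

## Appendix F. Dividing a Context Window

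The optimal quantizer of a standard Gaussian with $2^m$ levels has distortion $D\asymp4^{-m}$ (see Gray and Neuhoff, 1998). Sending the sign shows that $D\le1-2/\pi$. For a given $m\le W/2$, the best fan-in bound is $b=\lfloor W/m\rfloor$. Since $\rho\le1/2$, Theorem 6 gives

$$
\frac12-s^\star\asymp F(m):=\frac{\rho+4^{-m}}{\log(W/m)}.
$$

If a feasible $m$ exceeds $m_1$, then $4^{-m_1}\le\rho$, and so $F(m)\ge F(m_1)/2$.

If $m=m_1-j$ with $j\ge0$, use $\rho\le4\cdot4^{-m_1}$ and $\log(W/m)\le(1+j)\log(W/m_1)$. These give

$$
F(m)\ge\frac{4^j}{5(1+j)}F(m_1)\ge\frac{F(m_1)}5 .
$$

This proves Corollary 7. ∎
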